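# The Dynamic Transshipment Problem with Transit Times

Claude

*Autonomous unpublished manuscript*

**Abstract:** Herer and Tzur solved the two-location dynamic transshipment problem in polynomial time, assuming that transshipments are instantaneous. We ask whether this assumption can be dropped. We show that with constant transit times the problem is strongly NP-hard, although it has one item, two locations, stationary costs and no capacities. We then identify the quantity that governs its difficulty. Let κ be the cost of holding a unit at the more expensive location for the duration of a round trip, divided by the unit cost of that trip. Provided that a round trip has positive cost and is no cheaper than storage at the less expensive location, the $T$-period problem can be solved in time $T^{O(1+\kappa)}$, even with fixed transshipment costs. Under the Exponential Time Hypothesis the exponent cannot be reduced to $o(\kappa)$. Under the same proviso we give a polynomial time approximation scheme for unrestricted κ. With a third location, the problem is strongly NP-hard however small the corresponding ratios are.

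## 1. INTRODUCTION

A firm that stocks an item at two sites may move it between them even when demand is known. One order can then serve both sites, and goods can wait where storage is cheap. Herer and Tzur [7] introduced the dynamic transshipment problem to study these savings. They showed that an optimal two-location plan splits into simple blocks and can be found in $O(T^4)$ time.

In their model a shipment arrives in the period in which it leaves. This convention is usually harmless in deterministic lot sizing. In a serial system, for instance, constant lead times are removed by shifting the calendar of each location. Here, however, goods move in both directions. A shift that shortens one trip lengthens the other, so the round-trip time cannot be removed.

Consider a downtown store with a remote warehouse. When a delivery reaches the store, part of it may be sent to the warehouse and recalled later; such round trips already appear in [7, Property 4]. Suppose the round trip takes two weeks. The cost of meeting today's demand then depends on the latest delivery, and also on the latest delivery made at least two weeks ago. If the calendar is written in rows of two weeks, each delivery interacts with its neighbors in both its row and its column. The planning problem has become two-dimensional.

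We determine the effect of this second dimension. Let $R$ be the duration of a round trip, $C>0$ its unit cost, and $h_1\le h_2$ the holding costs. Put $\kappa=h_2R/C$ and assume $C\ge h_1R$. We solve the problem in time $(R+1)^{4\kappa}T^{O(1)}$. This is polynomial for arbitrarily long transit times whenever $h_2/h_1$ is bounded. Without such a bound the problem is strongly NP-hard, even if the holding cost is the only cost in which the locations differ. Moreover, the linear dependence of the exponent on κ is optimal under the Exponential Time Hypothesis (ETH).

Section 2 discusses earlier work and Section 3 states the model. Section 4 develops the structure of optimal plans. The algorithm and the lower bound are in Section 5. Section 6 treats approximation and a third location, and Section 7 concludes.

## 2. LITERATURE REVIEW

Dynamic lot sizing begins with Wagner and Whitin [12], and Zangwill [13] extended it to serial systems. The closest work to ours is that of Herer and Tzur [7]. We use their model, including fixed transshipment costs but not joint replenishment costs. Our Property 1 adapts their description of the routes that a unit may follow.

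The known hardness results for related models rely on features that are absent here. Herer and Tzur [8] showed that the transshipment problem is NP-hard when the number of locations is part of the input. Arkin, Joneja, and Roundy [2] did the same for several multiechelon structures. Other results use capacities (Florian, Lenstra, and Rinnooy Kan [6]) or a limited supply of returned items (van den Heuvel [11]). By contrast, uncapacitated serial systems with demand at every level are polynomially solvable for each fixed number of levels (Ahmed, He, Li, and Nemhauser [1]; Zhao and Zhang [14]). Those algorithms work on a grid with a fixed number of rows, a structure that a long round trip destroys.

Transshipment times have been studied under random demand, for example by Tagaras and Vlachos [10]. We know of no earlier complexity result for them in the deterministic two-location problem. Our reduction uses the grid tiling idea of Marx [9], in the form presented by Cygan et al. [4, Chapter 14]. The new part is its realization on a single time axis with stationary costs.

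## 3. NOTATION AND PRELIMINARIES

There are two locations and $T$ periods. The following data are nonnegative:

- $d_{it}$: demand at location $i$ in period $t$;
- $h_i$: unit holding cost per period, with $h_1\le h_2$;
- $K_i,\ c_i$: fixed and unit replenishment costs;
- $A_{ij},\ \hat c_{ij}$: fixed and unit costs of a transshipment from $i$ to $j$, where $\hat c_{ij}$ includes any carrying cost in transit;
- $\tau_{ij}$: transit time from $i$ to $j$, an integer smaller than $T$.

As in [7], $c_{ij}=\hat c_{ij}+c_i-c_j$ is the effective transshipment cost, which may be negative. We write

$$R=\tau_{12}+\tau_{21},\qquad C=\hat c_{12}+\hat c_{21}=c_{12}+c_{21},\qquad \kappa=h_2R/C .$$

The case $R=0$ is solved in [7], so we take $R\ge1$.

**DEFINITION 1:** The *replenishment network* has a source and a node $(i,t)$ with demand $d_{it}$ for each location and period. Replenishment arcs join the source to all other nodes. Within the horizon, inventory arcs join $(i,t)$ to $(i,t+1)$, and transshipment arcs join $(i,t)$ to $(j,t+\tau_{ij})$. A *plan* is a flow that meets all demands. It pays the unit costs of its flow and the fixed cost of each arc it uses.

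We seek a plan of minimum cost. For two locations we always make the following assumption.

**ASSUMPTION 1:** $C>0$ and $C\ge h_1R$.

In words, driving goods back and forth is no cheaper than storing them at location 1. When $h_1>0$, the assumption gives $\kappa\le h_2/h_1$.

**EXAMPLE 1:** Let $h_1=1$, $h_2=10$, $K_i=20$, $\hat c_{ij}=2$, $\tau_{ij}=1$ and $c_i=A_{ij}=0$. Location 1 has no demand, and location 2 has demands $100,100,1,1$. The optimal plan replenishes location 2 in periods 1 and 2 and sends one unit of each lot on a round trip, for a total cost of 48. Indeed, the first replenishment is forced, omitting the second costs at least 200, and three replenishments cost at least 60. Two shipments leave in period 2 and pass each other on the road. The first lot serves periods 1 and 3 but not period 2, which [7, Property 7] excludes when transit is instantaneous.

Our lower bounds rest on the following facts.

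**THEOREM 1** (see [3, 4, 5]): Deciding whether a graph with ν vertices has a clique of size $k$ is NP-hard, and W[1]-hard with parameter $k$. Unless ETH fails, it cannot be done in time $f(k)\nu^{o(k)}$ for any computable $f$.

## 4. SOLUTION FRAMEWORK

A dynamic program that remembers every shipment in transit has exponentially many states. To avoid this, we first describe a plan by five unit prices. We then show that the comparisons between prices that must be remembered change their outcome only rarely.

**DEFINITION 2:** A *schedule* consists of subsets $S_1,S_2,U,V,V'$ of $\{1,\dots,T\}$, with $U\subseteq S_2$. Its *prices*, defined for all integers $t$, are

$$
\begin{aligned}
p_i(t)&=\min\{c_i+h_i(t-s): s\in S_i,\ s\le t\},\qquad i=1,2,\\
p_{21}(t)&=\min\{c_2+\hat c_{21}+h_1(t-\tau_{21}-u): u\in U,\ u\le t-\tau_{21}\},\\
p_{12}(t)&=\min\{p_1(v)+\hat c_{12}+h_2(t-\tau_{12}-v): v\in V,\ v\le t-\tau_{12}\},\\
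p_{212}(t)&=\min\{p_{21}(v)+\hat c_{12}+h_2(t-\tau_{12}-v): v\in V',\ v\le t-\tau_{12}\}.
\end{aligned}
$$

Here $\min\emptyset=\infty$ and $0\cdot\infty=0$. With $\pi=\min(p_1,p_{21})$, the cost of the schedule is

$$K_1|S_1|+K_2|S_2|+A_{21}|U|+A_{12}(|V|+|V'|)+\sum_t\big[d_{1t}\pi(t)+d_{2t}\min\{p_2(t),p_{12}(t),p_{212}(t)\}\big].$$

Let $E_1=\{t:p_{21}(t)<p_1(t)\}$. The schedule is *sorted* if $V'\subseteq E_1$ and $V\cap E_1=\emptyset$.

The subscript of a price lists the locations that the unit visits. The sets $S_i$ contain the replenishment periods, $U$ the departures from location 2, and $V,V'$ the departures from location 1.

**PROPERTY 1:** Every schedule of finite cost yields a plan of no greater cost, and every plan yields a sorted schedule of no greater cost.

**PROOF:** A finite price is the unit cost of a path whose fixed costs the schedule pays. This gives the first claim.

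Given a plan, let $S_1,S_2$ be its replenishment periods, and let $U,V$ be its departure periods from locations 2 and 1. Reroute each demand along a shortest path that uses only these arcs and inventory arcs. This does not increase the cost.

A path that leaves location 1 in period $t$ and next returns in period $t'$ pays $C+h_2(t'-t-R)\ge h_1(t'-t)$ in between. It may therefore stay at location 1 instead. Only the routes 1, 2, 12, 21 and 212 remain.

Replace each $u\in U$ by the latest $s\in S_2$ with $s\le u$, and delete $u$ if there is no such $s$. Units that left in period $u$ can be bought and shipped in period $s$ and then wait at location 1. Since $h_1\le h_2$, they cost no more, and $|U|$ does not grow.

Finally, a unit leaving location 1 in period $v$ has cost at least $\pi(v)$ so far. Moving the elements of $V\cap E_1$ from $V$ to $V'$ therefore gives the required sorted schedule. ∎

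**DEFINITION 3:** A *run* of a set of integers is a maximal subset of consecutive integers. The *width* of a set $E$ is the largest number of runs of $E\cap I$, where $I$ ranges over the sets of $R$ consecutive integers.

**PROPERTY 2:** Let $\delta>0$. Suppose that $f(t)\ge c_i+\delta$ and $f(t+1)\le f(t)+h_i$ for all $t$. Then $E=\{t:f(t)<p_i(t)\}$ has width at most $1+h_iR/\delta$.

**PROOF:** If $t\in E$ and $t+1\notin S_i$, then $p_i(t+1)=p_i(t)+h_i$, so $t+1\in E$. A run can thus end only just before some $s\in S_i$. Every $t\ge s$ with $h_i(t-s)\le\delta$ has $p_i(t)\le c_i+\delta$ and lies outside $E$. Hence successive runs are separated by more than $\delta/h_i$ periods. If $h_i=0$, there is at most one run. ∎

**DEFINITION 4:** A *marking* selects a set of periods at each location. Demand is charged in one of two modes:

| Mode | Location | Marked period | Unmarked period |
|---|---|---|---|
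| A | 1 | (no marks allowed) | $\pi$ |
| A | 2 | $\min(p_{12},p_{212})$ | $p_2$ |
| B | 1 | $p_{21}$ | $p_1$ |
| B | 2 | $p_{212}$ | $\min(p_2,p_{12})$ |

A marking is *exact* if it charges every demand the least price at its location.

Since $c_{12}+c_{21}=C$, one of the two cases of the next theorem always applies.

**THEOREM 2:** Consider a sorted schedule.

1. If $c_{12}>C/2$, it has an exact marking in mode A of width at most $1+2\kappa$.
2. If $c_{21}\ge C/2$, it has an exact marking in mode B of width at most 3 at location 1 and at most $4+\kappa$ at location 2.

**PROOF:** Each price at location $i$ rises by at most $h_i$ per period. Also,

$$p_{21}\ge c_1+c_{21},\qquad p_{12}\ge c_2+c_{12},\qquad p_{212}\ge c_2+C .$$

*Case 1.* Mark the periods in which $\min(p_{12},p_{212})<p_2$, and apply Property 2 with $\delta=C/2$.

*Case 2.* At location 1 mark $E_1$. By Property 2 its width is at most $1+2h_1R/C\le3$.

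For location 2, let $E_2=\{t:p_{212}(t)<p_2(t)\}$, whose width is at most $1+\kappa$. Let $E_3$ be the set of $t$ for which the latest element of $V\cup V'$ not exceeding $t-\tau_{12}$ exists and belongs to $V'$. We mark $E_2\cap E_3$.

Because the schedule is sorted, $\min\{p_{12}(t),p_{212}(t)\}$ is the minimum of $\pi(v)+\hat c_{12}+h_2(t-\tau_{12}-v)$ over $v\in V\cup V'$ with $v\le t-\tau_{12}$. The latest such $v$ attains the minimum, since π rises by at most $h_1\le h_2$ per period. Thus $p_{212}\le p_{12}$ on $E_3$, and $p_{12}\le p_{212}$ elsewhere. It follows that the marking is exact.

Suppose $E_3\cap I$ has $r$ runs. Each run but the first starts at a period $t$ with $t-\tau_{12}\in V'\subseteq E_1$. Each run but the last is followed by a period $t$ with $t-\tau_{12}\in V$, and $V$ is disjoint from $E_1$. So $E_1$ has at least $r-1$ runs in $I-\tau_{12}$, and $r\le4$. The intersection of two sets with at most $r_1\ge1$ and $r_2\ge1$ runs has at most $r_1+r_2-1$ runs. This gives the bound $4+\kappa$. ∎

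## 5. THE SOLUTION TO THE PROBLEM AND ITS COMPLEXITY

### 5.1. Finding an Optimal Schedule

The algorithm computes the five prices on different calendars, chosen so that no shipment has to be remembered. Put $\sigma=\tau_{21}$ in mode A and $\sigma=-\tau_{12}$ in mode B. *Stage* $n$, for $n=1-R,\dots,T+R$, decides whether

$$n\in S_2,\qquad n\in U,\qquad n+\tau_{21}\in V',\qquad n+\sigma\in S_1,\qquad n+\sigma\in V .$$

Only periods within the horizon may be chosen, and $n\in U$ requires $n\in S_2$. The stage then computes

$$p_2(n),\quad p_{21}(n+\tau_{21}),\quad p_{212}(n+R),\quad p_1(n+\sigma),\quad p_{12}(n+\sigma+\tau_{12}).\tag{1}$$

By Definition 2, these values are determined by those of the preceding stage and the current decisions. Each is the smaller of its previous value plus one holding cost and the price of a new arrival, if there is one.

In each of the last three rows of the table in Definition 4, the marked price of a period is computed exactly $R$ stages before its unmarked price. We decide whether to mark the period at the earlier stage and remember only this bit.

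**Algorithm**

STEP 1: Choose mode A if $c_{12}>C/2$, and mode B otherwise.

STEP 2: Build a layered network. A node of layer $n$ records the prices (1) and the marking decisions of the last $R$ stages. Layer $-R$ has one node, with infinite prices and no marks. Keep only nodes whose marks obey the bounds of Theorem 2.

STEP 3: For each choice of decisions at stage $n$, include an arc from layer $n-1$ to layer $n$. Charge it for the fixed costs of these decisions, the demands marked at stage $n$, and the demands left unmarked at stage $n-R$. In mode A also charge it for the demand at $(1,n+\tau_{21})$.

STEP 4: Return the schedule given by a shortest path to layer $T+R$.

**THEOREM 3:** Under Assumption 1, an optimal plan can be found with $\min\{(R+1)^{4\kappa},\,2^R\}\cdot T^{O(1)}$ arithmetic operations.

**PROOF:** A path describes a schedule and a marking, and its length is at least the cost of that schedule. By Property 1 and Theorem 2, some path describes an optimal schedule with an exact marking. The algorithm is therefore correct.

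In each layer, $p_1,p_2,p_{21}$ take $O(T)$ values each, and $p_{12},p_{212}$ take $O(T^2)$ values each. A set of $R$ consecutive integers has at most $(R+1)^{2w}$ subsets with at most $w$ runs. Hence a layer has $O(T^7(R+1)^{4\kappa+14})$ nodes, each with at most $2^7$ outgoing arcs. There are $O(T)$ layers.

For the second bound, use mode A with no restriction on the marks. ∎

**COROLLARY 1:** Under Assumption 1 with $h_1>0$, the problem can be solved with $T^{O(h_2/h_1)}$ operations, whatever the transit times.

### 5.2. A Matching Lower Bound

**THEOREM 4:** The problem is strongly NP-hard on instances that satisfy Assumption 1, have no demand at location 1, and have

$$K_1=K_2,\qquad \tau_{12}=\tau_{21},\qquad \hat c_{12}=\hat c_{21},\qquad c_1=c_2=A_{12}=A_{21}=0 .$$

On these instances it is W[1]-hard with parameter $h_2/h_1$. Unless ETH fails, it has no algorithm with running time $f(\kappa)T^{o(\kappa)}$ or $f(h_2/h_1)T^{o(h_2/h_1)}$ for a computable $f$, even when all data are integers bounded by a polynomial in $T$.

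We first encode a clique by integers $x_m$. We then choose demands under which $x_m$ is the delay of the $m$th replenishment.

Fix a simple graph on $\{1,\dots,\nu\}$, an integer $k$ with $2\le k\le\nu$, and an odd integer $\eta\ge5$, which will be the ratio of the holding costs. Set

$$q=2(\eta-1)(\eta\nu+1),\quad X=(k+2)q(\nu+1),\quad \theta=k^2q^2,\quad W=\theta+1,\quad \gamma=2W\eta .$$

Then $q>\nu$, and $q$ is coprime to η.

Let $N=k^2+k$. An index $m=rk+j$ with $1\le r,j\le k$ is called the *cell* in row $r$ and column $j$. It has a variable $x_m\in\{0,\dots,X\}$. For $1\le m\le k$ we fix $x_m=0$. Let $\mathcal H$ be the set of cells with $j\ge2$, and $\mathcal V$ the set with $r\ge2$.

A pair of vertices $(a,b)$ is *allowed* in a cell if $r=j$ and $a=b$, or if $r\ne j$ and $\{a,b\}$ is an edge. Its *code* in that cell is

$$(k+2)qa+(\eta^{k-r}b \bmod q).$$

Let $\varphi_m(x)=0$ if $x$ is the code of a pair allowed in cell $m$, and $\varphi_m(x)=W$ otherwise. With $z_m=x_{m-k}-\eta x_m$, define

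$$Q(x)=\sum_{m>k}\varphi_m(x_m)+\sum_{m\in\mathcal H}(x_m-x_{m-1})^2+W\sum_{m\in\mathcal V}\operatorname{dist}(z_m,q\mathbb Z)^2 .$$

**PROPERTY 3:** The graph has a clique of size $k$ if and only if $\min Q\le\theta$.

**PROOF:** If $Q\le\theta$, every $x_m$ is the code of an allowed pair, so we consider only such vectors. A term of the second sum is less than $q^2$ if its two cells have the same $a$, and exceeds θ otherwise. If cells $m-k$ and $m$ have second entries $b'$ and $b$, then $z_m\equiv\eta^{k-r+1}(b'-b)\pmod q$. Their contribution to the third sum is therefore zero if $b=b'$, and exceeds θ otherwise.

Thus $Q\le\theta$ exactly when each row $r$ has a common first entry $a_r$ and each column $j$ has a common second entry $b_j$. The pairs $(a_r,b_j)$ are all allowed exactly when $a_r=b_r$ for every $r$ and $a_1,\dots,a_k$ form a clique. ∎

We next isolate the terms of $Q$ that couple two variables. Let

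$$\psi(z)=2q\sum_{i=-X}^{X-1}\big(z-(i+\tfrac12)q\big)^+ .$$

Since $(z-iq)^2-(z-(i+1)q)^2=2q\big(z-(i+\frac12)q\big)$, telescoping gives

$$\operatorname{dist}(z,q\mathbb Z)^2=(z+Xq)^2-\psi(z)\qquad\text{for } |z|\le Xq .$$

This range contains every value of $z_m$. Put

$$Y(x)=\sum_{m\in\mathcal H}\big[2x_m^2-2Xx_m-2x_{m-1}x_m\big]-\sum_{m\in\mathcal V}\big[\gamma x_{m-k}x_m+4XqW\eta x_m+W\psi(z_m)\big].$$

In $Q-Y$ the terms in ψ cancel, and so do all products of distinct variables. Hence

$$Q(x)=Y(x)+\sum_{m>k}u_m(x_m),\tag{2}$$

where the $u_m$ are explicit integer-valued functions, bounded by a fixed polynomial in ν and η.

For each cell $m$ and $0\le y<X$ let

$$e_{my}=u_m(y+1)-u_m(y)-\gamma y-\eta\gamma(y+1),$$

and let $\bar e=\max|e_{my}|$. Define

$$\Lambda=\eta k^2X(3\gamma+8qW+12),\qquad \Delta=2(N+1)(\Lambda+1)+4k^2(\eta+2)X^2\bar e,\qquad K=\Lambda\Delta+1 .$$

Then Δ is even, $\Delta\ge\max\{4qX,\ X(\gamma+1),\ \bar e\}$, and $\Delta^2\ge(N+1)K$. Finally, set

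$$P=3\Delta,\quad R=kP-\Delta,\quad C=(\eta-2)\Delta,\quad D=(\eta-1)\Delta,\quad T=(N+k+1)P .$$

We define one sequence of demands $d_t$, which is zero except as follows. Here $\chi_m=1$ if $m\in\mathcal H$, and $\chi_m=0$ otherwise.

- *Local demands.* For each cell $m$ and $0\le y<X$, period $mP+y$ has demand $g_{my}=\gamma+e_{my}/D$.
- *Anchors.* For each cell $m$, period $mP+X$ has the demand $g_{mX}$ that makes $\sum_{y=0}^Xg_{my}$ equal to $B_m=(\gamma D+6\Delta\chi_m)/\eta$. For $m\le k$, period $mP$ has demand Δ.
- *Column demands.* For $m\in\mathcal V$ and $-X\le i<X$, period $mP+\Delta+y_i$ has demand $2qW$, where $y_i=-(2i+1)(\eta\nu+1)$.
- *Row demands.* For $m\in\mathcal H$ and $0\le y<X$, period $mP+R+y$ has demand 2.

Each local demand lies in $[\gamma-1,\gamma+1]$, and each anchor lies in $[\Delta,(\gamma+6)\Delta]$. The numbers $\eta X$ and $|y_i|$ are at most $\Delta/4$. Modulo $P$, all periods with positive demand therefore lie in

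$$[0,\Delta/4]\ \cup\ [3\Delta/4,5\Delta/4]\ \cup\ [2\Delta,9\Delta/4].\tag{3}$$

For $S\subseteq\{1,\dots,T\}$, let $\lambda(t)$ be the largest element of $S$ not exceeding $t$, or $-\infty$ if there is none. Define

$$\Phi(S)=K|S|+\sum_td_t\min\big\{\eta(t-\lambda(t)),\ C+t-R-\lambda(t-R)\big\}.\tag{4}$$

We call the two terms in the minimum the *shelf price* and the *return price*. A set of the form $S(x)=\{mP+x_m:1\le m\le N\}$ is *regular*, and we write $Z(x)=\Phi(S(x))$.

**PROPERTY 4:** For every $x$ we have $Z(x)<(N+1)K$ and

$$\big|\,[Z(x)-Z(0)]-[Q(x)-Q(0)]\,\big|\le\tfrac14 .$$

**PROOF:** We price each group of demands. A *constant* is a quantity independent of $x$. The anchors with $m\le k$ cost nothing.

*Row demands.* At $t=mP+R+y$ the shelf price is at least $\eta(2\Delta-X)$. The return price is smaller: it is $C+y-x_m$ if $y\ge x_m$, and $C+3\Delta+y-x_{m-1}$ otherwise. Summing over $y$, these demands cost a constant plus

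$$6\Delta x_m+2x_m^2-2Xx_m-2x_{m-1}x_m.\tag{5}$$

*Column demands.* At $t=mP+\Delta+y_i$ we have $t-R=(m-k)P+2\Delta+y_i$. The shelf price is $\eta(\Delta+y_i-x_m)$, and the return price is $\eta\Delta+y_i-x_{m-k}$. The first minus the second is

$$z_m+(\eta-1)y_i=z_m-(i+\tfrac12)q .$$

Since $\min(\alpha,\beta)=\alpha-(\alpha-\beta)^+$, these demands cost a constant plus

$$-4XqW\eta x_m-W\psi(z_m).\tag{6}$$

*Local demands and anchors of cells.* Let $t=mP+y$ with $0\le y\le X$. If $y\ge x_m$, the shelf price $\eta(y-x_m)$ is below $C$ and applies. If $y<x_m$, the shelf price is at least $\eta(3\Delta-X)$, and the smaller return price $D+y-x_{m-k}$ applies. These demands thus cost $F_m(x_m)-x_{m-k}G_m(x_m)$, where

$$G_m(\xi)=\sum_{y<\xi}g_{my},\qquad F_m(\xi)=\sum_{y<\xi}g_{my}(D+y)+\eta\sum_{y=\xi}^Xg_{my}(y-\xi).$$

For $0\le\xi<X$, substituting the values of $g_{my}$ and $B_m$ gives

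$$
\begin{aligned}
F_m(\xi+1)-F_m(\xi)&=g_{m\xi}(D+\xi)-\eta\big(B_m-G_m(\xi+1)\big)\\
&=u_m(\xi+1)-u_m(\xi)-6\Delta\chi_m+\frac1D\Big(\xi e_{m\xi}+\eta\sum_{y\le\xi}e_{my}\Big).
\end{aligned}
$$

Also $|G_m(\xi)-\gamma\xi|\le X\bar e/D$. The cost is therefore a constant plus

$$u_m(x_m)-6\Delta\chi_mx_m-\gamma x_{m-k}x_m,\tag{7}$$

up to an error of at most $(\eta+2)X^2\bar e/D$ that vanishes at $x=0$. In the first row $x_{m-k}=0$, so the product occurs only for $m\in\mathcal V$.

Now add (5), (6) and (7) over their cells. The terms in Δ cancel, and by (2) the sum is $Q(x)$. The $k^2$ errors total at most $1/4$ by the choice of Δ.

For the bound on $Z$, the demands other than anchors total at most $k^2X(\gamma+3+4qW)$, and their prices are at most $2\eta\Delta$. The anchors cost at most $k^2(\gamma+6)\Delta\cdot\eta X$. Together these costs are at most $\Lambda\Delta<K$. ∎

**PROPERTY 5:** Some regular set minimizes Φ.

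**PROOF:** By Property 4, a minimizer $S$ has at most $N$ elements. Let $t_m$ be the period of the $m$th anchor. If $S$ misses the interval $[mP-\Delta/2,\,t_m]$, that anchor has price at least $\min(\eta\Delta/2,C)\ge\Delta$. It then costs at least $\Delta^2\ge(N+1)K$, which is impossible. The $N$ intervals are disjoint, so $S$ consists of exactly one element from each.

If the $m$th element is some $s<mP$, replace it by $mP$. In (4), prices can rise only in the periods $[s,mP)$ and $[s+R,mP+R)$. Modulo $P$ these lie in $[5\Delta/2,3\Delta)$ and $[3\Delta/2,2\Delta)$, so by (3) they have no demand. Repeating this step gives a regular minimizer. ∎

**PROOF OF THEOREM 4:** By Properties 3–5 and the integrality of $Q$,

$$\text{the graph has a clique of size }k\iff\min\Phi\le Z(0)-Q(0)+\theta+\tfrac12 .\tag{8}$$

Take $\eta=4k+1$, and set

$$h_1=1,\quad h_2=\eta,\quad K_i=K,\quad \tau_{ij}=R/2,\quad \hat c_{ij}=C/2,\quad d_{2t}=d_t .$$

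All other costs and demands are zero. Assumption 1 holds, since $C=(4k-1)\Delta>(3k-1)\Delta=R$.

Suppose only location 2 replenishes, in the periods $S$. By the proof of Property 1, routes 2 and 212 suffice. Transshipments have no fixed cost, so the best prices on these routes are the shelf price and the return price. The best such plan thus costs $\Phi(S)$.

In particular, an optimal plan costs less than $(N+1)K$ and has at most $N$ replenishments. Any transshipped unit costs at least $C/2\ge\Delta$. The anchor argument of Property 5 therefore applies to all plans, and it forces $N$ replenishments at location 2. So location 1 does not replenish, and the optimal value is $\min\Phi$.

Multiplying the demands and $K$ by $\eta D$ makes all data integral and scales every cost equally. The horizon and the data are bounded by a polynomial in ν whose degree does not depend on $k$. Finally, $3k-1\le\kappa\le h_2/h_1=4k+1$. All claims now follow from (8) and Theorem 1. ∎

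## 6. EXTENSIONS

### 6.1. Near-Optimal Plans for Unrestricted κ

Theorem 4 rules out a fully polynomial approximation scheme unless P = NP. Any fixed accuracy can nevertheless be reached in polynomial time.

**THEOREM 5:** Under Assumption 1, for $0<\varepsilon\le1$, a plan costing at most $1+\varepsilon$ times the optimum can be found with $(R+1)^{4/\varepsilon}T^{O(1)}$ operations.

**PROOF:** Call a set *sparse* if its elements are more than $\varepsilon R/2$ apart. A sparse set has at most $1+2/\varepsilon$ elements among any $R$ consecutive integers.

Scanning a set $S$ from left to right gives a sparse subset $S^*$ that meets $[s-\varepsilon R/2,\,s]$ for every $s\in S$. Replacing $S_1$ by $S_1^*$ raises $p_1$ by at most $h_1\varepsilon R/2\le\varepsilon C/2$. The same holds for $U^*$ and $p_{21}$.

*Case 1: $\hat c_{21}\ge C/2$.* Replace $U$ by $U^*$ in an optimal schedule. Only $p_{21}$ and $p_{212}$ change. Both are at least $C/2$, so each rises by a factor of at most $1+\varepsilon$. It thus suffices to find the best schedule with sparse $U$.

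Let stage $n$ decide the membership of $n$ in $S_2,U$, and of $n-\tau_{12}$ in $S_1,V,V'$. It updates the prices at location 1 for period $n-\tau_{12}$ and at location 2 for period $n$, and charges these two demands. Beyond the previous prices, it needs to know only whether $n-R\in U$. We therefore store the elements of $U$ chosen in the last $R$ stages.

*Case 2: $\hat c_{12}>C/2$.* Add to a schedule any sparse subsets $S_1^*\subseteq S_1$ and $U^*\subseteq U$, with corresponding prices $p_1^*$ and $p_{21}^*$. Compute $p_{12}$ and $p_{212}$ from the starred prices, and charge location 1 as before. This never understates the cost. Both affected prices are at least $C/2$, so the subsets obtained by scanning overstate the cost by a factor of at most $1+\varepsilon$.

To minimize the modified cost, let stage $n$ decide the membership of $n$ in $S_2,U,U^*$, of $n+\tau_{21}$ in $S_1,S_1^*$, and of $n-\tau_{12}$ in $V,V'$. It updates $p_1,p_{21}$ for period $n+\tau_{21}$, the starred prices for period $n-\tau_{12}$, and the prices at location 2 for period $n$. It charges the demands at $(1,n+\tau_{21})$ and $(2,n)$. Beyond the previous prices, it needs only the decisions on $S_1^*$ and $U^*$ made at stage $n-R$. We store the elements of these two sets chosen in the last $R$ stages.

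In either case a state consists of at most seven prices, each with $O(T^2)$ values, and at most $2+4/\varepsilon$ stored dates. A shortest path computation gives the stated bound. ∎

### 6.2. A Third Location

With two locations, Assumption 1 forced η to grow with $k$ in our reduction. A third location removes this restriction. Define κ for each pair of locations as before, using the larger of their two holding costs.

**THEOREM 6:** For every fixed $\kappa_0>0$, the three-location problem is strongly NP-hard on instances in which every pair has $\kappa\le\kappa_0$. This holds with holding costs $1,5,5$, equal transit times on all links, symmetric unit transshipment costs, and no fixed transshipment costs.

**PROOF:** Take the numbers $R,C,K,T$ and the demands of Section 5.2 with $\eta=5$. The equivalence (8) holds for this value as well. Use the horizon $T'=T+R$, and give location 3 the demand $d_t$ in period $t+R$. There is no other demand.

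Let $h_1=1$ and $h_2=h_3=5$, and give every link transit time $R$. Let $M$ be the least integer exceeding $5T'\max(1,1/\kappa_0)$. The links $\{1,2\}$ and $\{1,3\}$ have unit cost $M$, and the link $\{2,3\}$ has unit cost $2M-C\ge M$. Every pair then has $\kappa\le5R/M\le\kappa_0$. Let unit replenishment costs be zero and $K_2=K$. Choose $K_1$ and $K_3$ larger than the cost of the best plan that replenishes location 2 in the periods $S(0)$. An optimal plan then replenishes only at location 2.

For the demand of period $t+R$, the direct route costs $2M-C+5(t-\lambda(t))$ per unit. The route through location 1 costs $2M+t-R-\lambda(t-R)$. Any other route uses at least three links and costs at least $3M$, which is more than the direct route from the same replenishment. The best plan with replenishment periods $S$ therefore costs $\Phi(S)+(2M-C)\sum_td_t$. Scaling as before and applying (8) completes the proof. ∎

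## 7. DISCUSSION AND CONCLUSIONS

Unless P = NP, the polynomial solvability established by Herer and Tzur does not extend to arbitrary constant transit times. Under Assumption 1 and ETH, the best possible exponent of the horizon grows linearly with κ.

The ratio κ has a simple meaning. After a delivery to the expensive location, about $C/h_2$ periods pass before recalled goods can compete with goods on the shelf. Thus κ counts how often the choice between these two sources can recur during one round trip. Long transit times are computationally harmless when freight is expensive or the holding costs are comparable. Theorem 6 shows that this conclusion is special to two locations.

Several questions remain. Our upper and lower bounds agree only up to a constant factor in the exponent, and we have not tried to reduce the polynomial factors, which are large. The algorithms cover neither joint replenishment costs nor the case $C<h_1R$, in which vehicles are the cheapest place to keep stock. The hard instances also have very irregular demand, and it would be useful to know how much regularity restores polynomial solvability.
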